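# Tight Limits on Approximating the Robust Continuous 0-1 Knapsack Hull with a Fixed Set of Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex hull of the robust continuous 0-1 knapsack set with $n$ items and integer budget $\Gamma$ is described by an exponential family of extended polymatroid inequalities. We ask how much of this strength can be kept by adding $M$ linear inequalities and $t$ variables to the Bertsimas–Sim formulation, before the objective and the other constraints are known. Our measure is the factor by which the relaxation can underestimate the convexified protection term, in the worst case over the deviations. For $M\ge n^2$, the best factor is $\Theta(1+\sqrt{n/(\Gamma(t+1)\log M)})$. It is $\Theta(1+\sqrt{n/(\Gamma+\log M)})$ if the inequalities use only the original variables. The lower bounds hold for every $M\ge2$. One explicit inequality achieves $O(\sqrt{n/\Gamma})$, and polynomially many cuts improve this guarantee by at most $O(\sqrt{\log n})$. These worst cases use widely spread deviations, so we also determine the factor for every range of deviations. For integer deviations at most $n$ and $\Gamma\le\sqrt n$, polynomially many cuts leave a worst-case factor of $\Theta(\log n)$, the same order as with no cuts.

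**Keywords:** robust optimization • submodular function • valid inequalities • lower bounds

## 1. Introduction

The budgeted uncertainty model of Bertsimas and Sim (2004) protects a linear constraint against any $\Gamma$ of its coefficients taking their worst values. The robust constraint has a compact linear formulation with $n+1$ dual variables. For binary problems, however, the linear programming (LP) relaxation of this formulation can be weak (see Büsing et al. 2023).

Several ways of strengthening it are known. Atamtürk (2006) gave an exponential family of inequalities that involve the dual variables, and an equivalent formulation with $O(n)$ further variables and $O(n^2)$ constraints. Joung and Park (2021) used submodularity to avoid further variables. They showed that extended polymatroid inequalities and bounds describe the convex hull of the robust continuous 0-1 knapsack set in the original space. Joung et al. (2023) proved that the strong extended formulations and the submodular formulation give the same LP bound for the robust knapsack problem.

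The description of Joung and Park (2021) must be separated for each new objective. When one robust constraint is used repeatedly, as in a pricing problem, a fixed list of cuts with nearly the same strength would be preferable. General results approximate any norm within $O(\sqrt n)$ by polynomially many linear functions (see Barvinok 2014), and a similar factor governs the approximation of general submodular functions (Goemans et al. 2009). Dey et al. (2015) constructed polytopes that are poorly approximated by sparse cuts and a limited number of dense cuts. These results do not account for the budget or the dual variables, and they give no lower bound for the robust knapsack function. We know of no earlier bound of that kind.

In this paper, we determine up to absolute constants how strong a fixed list of $M\ge n^2$ cuts can be. In the spirit of Goemans (1995), we compare relaxations by a worst-case ratio, defined in Section 2.1. For unrestricted deviations, the results are as follows.

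| Addition to the Bertsimas–Sim formulation | Worst-case factor |
|---|---|
| Nothing | $\Omega(n/\Gamma)$ |
| One explicit extended polymatroid inequality | $\Theta(\sqrt{n/\Gamma})$ |
| The best $M\ge n^2$ inequalities in the original variables | $\Theta\big(1+\sqrt{n/(\Gamma+\log M)}\big)$ |
| The best $M\ge n^2$ inequalities in the original, dual, and $t$ new variables | $\Theta\big(1+\sqrt{n/(\Gamma(t+1)\log M)}\big)$ |

The last two rows are special cases of Theorem 1, which also gives the dependence on the range of the deviations. The lower bounds allow arbitrary linear inequalities, including those that remove feasible values of the dual variables. The two rows also show that cuts in the dual variables can be exponentially more economical than cuts in the original space. All the results concern inequalities fixed in advance. They do not limit cuts chosen for a known objective and known side constraints.

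Section 2 defines the model and analyzes a single cut. Section 3 proves the lower bounds. Section 4 proves matching upper bounds and derives consequences, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Formulations of the Robust Continuous 0-1 Knapsack Set

Let $N=\{1,\dots,n\}$, and let $\Gamma\in N$. Item $i$ has nominal weight $a_i$ and deviation $d_i\ge0$. We write $\chi_S$ for the incidence vector of $S$. For a vector $\alpha$, we write $\alpha(S)=\sum_{i\in S}\alpha_i$ and denote its positive and negative parts by $\alpha^+,\alpha^-\ge0$. The protection term is
$$g(S)=\max\{d(R): R\subseteq S,\ |R|\le\Gamma\}.$$

The robust continuous 0-1 knapsack constraint requires $a(S)+g(S)\le b+y$, where $y$ is unrestricted. After the substitution $z=b+y-a^Tx$, its solution set is
$$Q=\{(\chi_S,z): S\subseteq N,\ g(S)\le z\}.$$

An *extended polymatroid inequality* is an inequality $\pi^Tx\le z$ with $\pi(S)\le g(S)$ for all $S$. For $x\in[0,1]^n$, the largest left-hand side of such an inequality is the Lovász extension
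$$\hat g(x)=\int_0^1 g(\{i:x_i\ge\tau\})\,d\tau$$
(Edmonds 1970, Lovász 1983). By proposition 6 of Joung and Park (2021), $\operatorname{conv}(Q)=\{(x,z):x\in[0,1]^n,\ \hat g(x)\le z\}$.

The LP relaxation of the Bertsimas–Sim formulation is
$$u(N)+\Gamma v\le z,\qquad d_ix_i\le u_i+v\ \ (i\in N),\qquad u\ge0,\quad v\ge0,\quad 0\le x\le1. \tag{1}$$
By LP duality, every point of $Q$ extends to a solution of (1).

**Definition 1.** An *$(M,t)$-formulation* $F$ consists of (1) and at most $M$ linear inequalities in $(x,z,u,v,w)$, where $w\in\mathbb R^t$, such that every point of $Q$ extends to a solution. It is an *original-space formulation* if the added inequalities involve only $x$ and $z$. Its *factor* is
$$\rho(F)=\inf\{\rho\ge1:\ \hat g(x)\le\rho z\text{ for every solution of }F\}.$$

Thus, under any side constraints on $x$, the minimum of $z$ over $F$ is at least $1/\rho(F)$ times the bound given by all extended polymatroid inequalities.

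### 2.2. Classes of Deviations

We partition the items with $d_i>0$ into *classes* according to the value of $\lfloor\log_2d_i\rfloor$. Integer deviations below $2^K$ give at most $K$ classes, and there are never more than $n$ classes.

**Definition 2.** A set of items with positive deviations is *$r$-thin* if it contains at most $r$ items of each class. For $x\in[0,1]^n$, let
$$G(x)=\max\Big\{\sum_{i\in T}d_ix_i:\ T\text{ is }\Gamma\text{-thin}\Big\}.$$

**Proposition 1.**

(a) *If $T$ is $\Gamma$-thin, then*
$$\sum_{i\in T}d_ix_i/3\le z \tag{2}$$
*is an extended polymatroid inequality. If all positive deviations are powers of two, then 3 can be replaced by 2.*

(b) *If $T$ is 1-thin, then every solution of* (1) *with binary $x$ satisfies*
$$\sum_{i\in T}(d_ix_i/3-u_i)\le v. \tag{3}$$

(c) *For all $x\in[0,1]^n$, we have $\hat g(x)\le2G(x)$.*

**Proof.** Sort an $r$-thin set by nonincreasing deviation, and split it into $r$ subsequences according to position modulo $r$. The items of one subsequence lie in distinct classes. Their total deviation is therefore at most three times that of the first item, or twice in the case of powers of two. Hence the total deviation of the set is at most three times (respectively, twice) the sum of its $r$ largest deviations.

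Apply this to $\{i\in T:x_i=1\}$ for binary $x$. With $r=\Gamma$, we obtain (a). With $r=1$ and $T\ne\emptyset$, we obtain $\sum_{i\in T}d_ix_i/3\le\max_{i\in T}d_ix_i\le v+u(T)$. This proves (b), which is trivial for $T=\emptyset$.

For (c), let $\delta_C$ be the largest deviation in class $C$. Then $g(S)\le\sum_C\delta_C\min\{|S\cap C|,\Gamma\}$. Integrating over the level sets of $x$ turns the minimum into the largest sum of at most $\Gamma$ entries of $x$ in $C$. Because $\delta_C\le2d_i$ for $i\in C$, the result is at most $2G(x)$. □

Inequalities (3) are a weakened form of those of Atamtürk (2006).

**Proposition 2.** *If there are at most $K$ classes, then* (1) *has factor at most $2K$. After the single extended polymatroid inequality*
$$\sum_C\min\{1,\Gamma/|C|\}\sum_{i\in C}d_ix_i/3\le z \tag{4}$$
*is added, the factor is also at most $8\sqrt{n/\Gamma}$.*

**Proof.** System (1) implies $\sum_{i\in R}d_ix_i\le z$ whenever $|R|\le\Gamma$. Each class thus contributes at most $z$ to $G(x)$, and Proposition 1(c) gives the first claim.

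Choose $\min\{\Gamma,|C|\}$ items uniformly from each class $C$. The average of the resulting inequalities (2) is (4). Let $B=n/\Gamma$. By (4), the classes with $|C|\le\Gamma\sqrt B$ together contribute at most $3\sqrt B\,z$ to $G(x)$. There are at most $\sqrt B$ other classes, so $G(x)\le4\sqrt B\,z$. □

**Example 1.** Let $L=\lfloor n/\Gamma\rfloor$. Take $\Gamma$ items of each deviation $1,2,\dots,2^{L-1}$, and set $x_i=1/d_i$ for these items. Set $d_i=x_i=0$ for the others. Then $u=0$, $v=1$, and $z=\Gamma$ satisfy (1), whereas $\hat g(x)\ge\Gamma L/2$ by Proposition 1(a). Hence (1) alone can have factor $\Omega(n/\Gamma)$.

To state the general bounds, fix $n$, $\Gamma$, and a positive integer $K$. For $\rho\ge1$ and $\Lambda>0$, define
$$h(\rho)=\frac K\rho\ln\Big(1+\frac{n}{\Gamma K\rho}\Big),\qquad \phi(\Lambda)=\min\{\rho\ge1:h(\rho)\le\Lambda\},$$
$$\psi(\Lambda)=\min\big\{K,\ \sqrt{n/\Gamma},\ \phi(\Lambda)\big\}. \tag{5}$$
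The function $h$ is continuous and strictly decreases to zero. It satisfies $h(\rho)\le n/(\Gamma\rho^2)$, and $h(c\rho)\le h(\rho)/c$ for $c\ge1$.

## 3. Lower Bounds

### 3.1. A Family of Hard Instances

We construct a random fractional point that is far outside $\operatorname{conv}(Q)$ but is unlikely to violate any fixed cut. We use the following Chernoff bound. If $Y$ is a sum of independent $[0,1]$-valued variables and $\mathbb EY\le m<k$, then
$$\Pr[Y\ge k]\le(em/k)^k. \tag{6}$$

**Proposition 3.** *Suppose that $\kappa=\lfloor\psi(\Lambda)\rfloor\ge12$. There are positive integers $L,s,j$ such that*
$$\kappa\le L\le K,\qquad \Gamma Ls\le n,\qquad s\ge\kappa,\qquad \frac Ls<j\le\frac{12L}\kappa,\qquad \Big(\frac{eL}{sj}\Big)^j<e^{-\Lambda}.$$

**Proof.** Let $B=n/\Gamma$, and set
$$L=\min\{K,\lfloor B/\kappa\rfloor\},\qquad s=\lfloor B/L\rfloor,\qquad j=\lceil11L/\kappa\rceil.$$
Because $\kappa\le K$ and $\kappa^2\le B$, we have $L\ge\kappa$. All the claims except the last follow directly.

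Let $\zeta=B/(L\kappa)\ge1$. Since $s\ge B/(2L)$, we have $sj/(eL)\ge11\zeta/(2e)>1+\zeta$. Therefore,
$$j\ln\frac{sj}{eL}>\frac{11L}\kappa\ln(1+\zeta).$$
If $L=K$, the right-hand side equals $11h(\kappa)$. Otherwise $L\ge B/(2\kappa)$, and the right-hand side is at least $(5.5\ln2)B/\kappa^2\ge h(\kappa)$. Finally, $1<\kappa\le\phi(\Lambda)$ implies $h(\kappa)\ge\Lambda$. □

The *hard instance for $\Lambda$* has classes $C_1,\dots,C_L$, each with $\Gamma s$ items. The items of $C_k$ have deviation $\delta_k=2^{k-1}$. Any remaining items have deviation zero, and their $x$ values are zero throughout this section.

Divide each class into $\Gamma$ cells of $s$ items. Let $R$ contain one item from each cell, chosen uniformly and independently. The set $R$ is $\Gamma$-thin, so Proposition 1(a) gives
$$\hat g(x)\ge\frac12\sum_{i\in R}d_ix_i. \tag{7}$$

In the next two propositions, we may assume that $\kappa\ge12$, because otherwise the claims follow from $\rho(F)\ge1$. Then $\kappa\ge12\psi(\Lambda)/13$, so it suffices to prove $\rho(F)\ge\kappa/32$ for the hard instance.

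### 3.2. Inequalities in the Original Space

**Proposition 4.** *Let $M\ge2$ and $\Lambda=(\ln M)/\Gamma$. There are integer deviations at most $2^{K-1}$ for which every original-space formulation with $M$ added inequalities has factor at least $\psi(\Lambda)/35$.*

**Proof.** Define $x^R_i=1/(\Gamma jd_i)$ for $i\in R$ and $x^R_i=0$ otherwise. This point satisfies (1) with $z=1$, $u=0$, and $v=1/(\Gamma j)$.

Fix an added inequality, and write it as $\alpha^Tx\le\beta$ after setting $z=1$. The inequality is valid for $\operatorname{conv}(Q)$. This set contains $(0,1)$, the points $(\chi_{\{i\}}/\delta_k,1)$ for $i\in C_k$, and the points $(\chi_S/(\Gamma\delta_k),1)$ for $S\subseteq C_k$. Hence
$$\beta\ge0,\qquad \alpha_i^+\le\beta\delta_k\ \ (i\in C_k),\qquad \alpha^+(C_k)\le\beta\Gamma\delta_k.$$

If $\beta=0$, then $x^R$ satisfies the inequality. Otherwise, let $Y=\sum_{i\in R}\alpha_i^+/(\beta d_i)$. This is a sum of independent $[0,1]$-valued variables, one per cell, and $\mathbb EY\le\Gamma L/s$. A violation requires $Y>\Gamma j$. By (6) and Proposition 3, its probability is at most
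$$\Big(\frac{eL}{sj}\Big)^{\Gamma j}<e^{-\Gamma\Lambda}=\frac1M.$$
Thus some $(x^R,1)$ satisfies all the added inequalities. By (7), $\hat g(x^R)\ge L/(2j)\ge\kappa/24$. □

### 3.3. Inequalities with Dual and Additional Variables

For a general formulation, we do not know in advance which values of $(u,v)$ remain feasible. We therefore use points of $Q$ at which these values are forced. We remove the additional variables by counting the inequalities of a projection, a device also used by Conforti et al. (2020).

**Proposition 5.** *Let $M\ge2$, $t\ge0$, and $\Lambda=(t+1)\ln M$. There are integer deviations at most $2^{K-1}$ for which every $(M,t)$-formulation $F$ has factor at least $\psi(\Lambda)/35$.*

**Proof.** Let $V=C_1\cup\dots\cup C_L$ and $c=4/s\le1$. For $\xi\in[0,1]^V$, define
$$x_i(\xi)=\frac{c+\xi_i}{4\delta_k}\ \ (i\in C_k),\qquad v^*=\frac{cL+j}4,\qquad z^*=\Gamma v^*.$$
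Because $d_ix_i(\xi)\le(c+1)/4\le v^*$, the point $(x,z,u,v)=(x(\xi),z^*,0,v^*)$ satisfies (1). Call $\xi$ *accepted* if some $w$ extends this point to a solution of $F$.

*Step 1: Every $\xi$ supported on $j$ classes is accepted.* Let $S\subseteq C_k$ with $|S|\ge\Gamma+1$. The point $(\chi_S,\Gamma\delta_k)$ belongs to $Q$, so it extends to a solution of $F$. If $v<\delta_k$ in this solution, then
$$u(N)+\Gamma v\ge(\Gamma+1)(\delta_k-v)+\Gamma v>\Gamma\delta_k,$$
contrary to (1). Thus $v\ge\delta_k$, and (1) forces $v=\delta_k$ and $u=0$. Likewise, an extension of $(0,0)\in Q$ has $u=0$ and $v=0$.

Now let $\xi$ be supported on the classes indexed by $J$, where $|J|=j\le L$. Set $\omega_k=(c+1)/(4\delta_k)$ for $k\in J$ and $\omega_k=c/(4\delta_k)$ otherwise. Then $\sum_k\omega_k\le1$.

The restriction of $x(\xi)/\omega_k$ to $C_k$ has entries in $[0,1]$, and their sum is at least $c\Gamma s/(c+1)\ge2\Gamma\ge\Gamma+1$. It is therefore a convex combination of vectors $\chi_S$ with $S\subseteq C_k$ and $|S|\ge\Gamma+1$. Combine the corresponding solutions of $F$, giving total weight $\omega_k$ to class $k$ and the remaining weight to the extension of $(0,0)$. The result has $x=x(\xi)$, $u=0$, $v=\sum_k\omega_k\delta_k=v^*$, and $z=z^*$.

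*Step 2: At most $M^{t+1}$ inequalities determine acceptance.* After substitution, the added inequalities read $A\xi+Ew\le\ell$. By Farkas' lemma, a suitable $w$ exists exactly when $\eta^TA\xi\le\eta^T\ell$ for every extreme ray $\eta$ of $\{\eta\ge0:\eta^TE=0\}$. Each extreme ray has at most $t+1$ nonzero entries and is determined by its support. Hence there are at most $M^{t+1}$ extreme rays.

*Step 3: Some $\chi_R$ is accepted.* Let $\alpha^T\xi\le\beta$ be one of the inequalities of Step 2, and let $\sigma_k=\alpha^+(C_k)$. Apply Step 1 to the incidence vector of the positive entries of $\alpha$ in any $j$ classes. This shows that the sum of the $j$ largest $\sigma_k$ is at most $\beta$.

Define $Y_k=\alpha^+(R\cap C_k)/\sigma_k$, with $Y_k=0$ if $\sigma_k=0$. These variables are independent, lie in $[0,1]$, and have means at most $1/s$. If $\sum_kY_k\le j$, then
$$\alpha(R)\le\sum_k\sigma_kY_k\le\beta.$$
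By (6) and Proposition 3, the probability that $\chi_R$ violates the inequality is less than $e^{-\Lambda}=M^{-(t+1)}$. A union bound gives an accepted $\chi_R$.

For this $R$, inequality (7) gives $\hat g(x(\chi_R))\ge\Gamma L/8$. On the other hand, $z^*=\Gamma(4L/s+j)/4\le4\Gamma L/\kappa$. Hence $\rho(F)\ge\kappa/32$. □

**Example 2.** The factor appears as an integrality gap after one side constraint is added. For $F$ and $R$ as in the preceding proof, consider
$$\min\Big\{z:\ (x,z)\in Q,\ \sum_{i\in R}d_ix_i\ge\Gamma L/4\Big\}.$$
The LP bound of $F$ is at most $4\Gamma L/\kappa$. The extended polymatroid inequality in (7) gives the bound $\Gamma L/8$. The optimal value is at most $\Gamma L/2$, because $R\cap C_k$ is feasible for the class with $L/4\le\delta_k<L/2$. Thus $F$ has integrality gap at least $\kappa/32$, whereas the full polymatroid description has gap at most 4.

## 4. Matching Upper Bounds

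### 4.1. Selecting Thin Sets

We select the cuts with the $\varepsilon$-net theorem (Haussler and Welzl 1987, Blumer et al. 1989), in the following form. For every finitely supported probability measure on $\mathbb R^m$ and every $0<\varepsilon\le1/2$, some set of $O((m/\varepsilon)\ln(1/\varepsilon))$ points of the support meets every open halfspace of measure at least $\varepsilon$. Naszódi (2019) used this theorem to approximate convex bodies by polytopes.

**Proposition 6.** *There is an absolute constant $c_0\ge2$ with the following property. Let $V$ be a nonempty union of classes. Suppose that $r\in\{1,\dots,\Gamma\}$, $0<\theta\le1$, and $\lambda\ge1$ satisfy*
$$r\theta\sum_{C\subseteq V}\ln(1+\theta|C|/\Gamma)\le\lambda, \tag{8}$$
*where the sum is over classes. Then there is a family $\mathcal T$ of at most $c_0|V|e^{3\lambda}$ $r$-thin subsets of $V$ such that, whenever $\alpha\in\mathbb R^V$ satisfies $\alpha(T)\le\beta$ for all $T\in\mathcal T$,*
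$$\alpha^+(R)\le\frac{32}\theta\Big(\frac{\Gamma\beta}r+\alpha^-(V)\Big)\quad\text{for every }\Gamma\text{-thin }R\subseteq V. \tag{9}$$

**Proof.** Pad each class of fewer than $\Gamma$ items with dummy items to size $\Gamma$. Let $\mu$ be the distribution of $r$ uniform draws from each padded class, with all draws independent. The real items drawn form an $r$-thin set $T$. Let $\mathcal T$ consist of the empty set, the singletons, and an $\varepsilon$-net for the distribution of $\chi_T$, where $\varepsilon=e^{-2\lambda}/4$. This family has the required size.

Fix $\alpha$, $\beta$, and $R$ as in the statement. The empty set and the singletons give $\beta\ge0$ and $\alpha_i^+\le\beta$. In each padded class, choose a set $R_C$ of exactly $\Gamma$ items containing $R\cap C$. Define a second distribution $\nu$, again with independent draws. Each draw is uniform on $R_C$ with probability $\theta$ and uniform on the padded class otherwise.

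We first bound the relative entropy $D(\nu\|\mu)$. For one draw from $C$, let $q$ be the density of $\nu$ with respect to $\mu$. On $R_C$, we have $q\le1+\theta|C|/\Gamma$. Jensen's inequality gives $\mathbb E_\mu\ln q\le0$. Splitting $\nu$ into its two components therefore gives $\mathbb E_\nu\ln q\le\theta\ln(1+\theta|C|/\Gamma)$. By independence and (8), $D(\nu\|\mu)\le\lambda$.

For any event $\mathcal E$, the log-sum inequality gives $D(\nu\|\mu)\ge\nu(\mathcal E)\ln(1/\mu(\mathcal E))-\ln2$. Hence $\nu(\mathcal E)\ge1/2$ implies $\mu(\mathcal E)\ge\varepsilon$. No member of the net satisfies $\alpha(T)>\beta$, so
$$\nu[\alpha(T)>\beta]<1/2. \tag{10}$$

From now on, probabilities refer to $\nu$. Let $X=\alpha^+(T)$ and $Y=\alpha^-(T)$. A draw selects any given item of its class with probability at most $1/\Gamma$, and any given item of $R_C$ with probability at least $\theta/\Gamma$. Since $1-(1-\theta/\Gamma)^r\ge r\theta/(2\Gamma)$,
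$$\mathbb EX\ge\frac{r\theta}{2\Gamma}\alpha^+(R),\qquad \mathbb EY\le\frac r\Gamma\alpha^-(V). \tag{11}$$

Membership in $T$ is independent across classes. Within a class it is pairwise nonpositively correlated, because $(1-p-p')^r\le(1-p)^r(1-p')^r$ for two items with selection probabilities $p$ and $p'$. Hence $\operatorname{Var}X\le\beta\,\mathbb EX$.

Suppose that $\mathbb EX>16(\beta+\mathbb EY)$. Chebyshev's inequality gives $\Pr[X\le\mathbb EX/2]\le1/4$, and Markov's inequality gives $\Pr[Y>4\mathbb EY]\le1/4$. With probability at least $1/2$, we then have
$$\alpha(T)=X-Y>8(\beta+\mathbb EY)-4\mathbb EY\ge\beta,$$
contrary to (10). Thus $\mathbb EX\le16(\beta+\mathbb EY)$, and (11) yields (9). □

### 4.2. Constructing the Formulations

**Proposition 7.** *Suppose that there are at most $K$ classes and that $M\ge\max\{2,n^2\}$.*

(a) *Some original-space formulation with at most $M$ extended polymatroid inequalities has factor $O(\phi((\ln M)/\Gamma))$.*

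(b) *For every $t\ge0$, some $(M,t)$-formulation has factor $O(\phi((t+1)\ln M))$.*

**Proof.** The case $d=0$ is trivial. Let $\lambda=(\ln M)/12$. If $\lambda<1$ or $M^{1/4}<c_0$, then $n$ is bounded by an absolute constant, and Proposition 2 suffices. Otherwise, $c_0ne^{3\lambda}\le M$.

In either part, let $\Lambda$ be the argument of $\phi$, and set $\theta=1/(48\phi(\Lambda))$. Suppose that $V$ is a union of at most $\gamma K$ classes and has at most $\gamma n$ items. The logarithm is concave, and $k\ln(1+c/k)$ increases in $k$ for $c>0$. Therefore,
$$\theta\sum_{C\subseteq V}\ln(1+\theta|C|/\Gamma)\le\gamma h(1/\theta)\le\gamma\Lambda/48. \tag{12}$$

(a) Let $V$ be the union of all classes. By (12) with $\gamma=1$, Proposition 6 applies with $r=\Gamma$. Add (2) for every $T\in\mathcal T$. For a solution of the resulting system, apply (9) with $\alpha_i=d_ix_i/3$ and $\beta=z$. This gives $G(x)\le96z/\theta$, so $\hat g(x)\le192z/\theta$.

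(b) Give class $C$ the weight $1/K+|C|/n$. The total weight is at most 2. Start with one group per class, and repeatedly merge two groups that both have weight at most $2/(t+1)$. At the end, at most one group has weight at most $2/(t+1)$, and at most $t$ groups have larger weight. We obtain groups $V_1,\dots,V_p$ with $p\le t+1$.

A group containing several classes has weight at most $\gamma=4/(t+1)$. By (12), Proposition 6 applies to it with $r=1$ and gives a family $\mathcal T_l$. For a group containing one class, let $\mathcal T_l$ consist of the empty set and the singletons. Then (9) also holds with $r=1$, because $\alpha^+(R)\le\Gamma\beta$.

Introduce variables $w_2,\dots,w_p$, and let $w_1$ stand for $v-w_2-\dots-w_p$. Add the inequalities
$$\sum_{i\in T}(d_ix_i/3-u_i)\le w_l,\qquad T\in\mathcal T_l,\quad l=1,\dots,p. \tag{13}$$
This uses at most $t$ variables and at most $c_0ne^{3\lambda}\le M$ inequalities.

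To check validity, extend a point of $Q$ to a solution of (1). For each $l$, choose $T_l\in\mathcal T_l$ maximizing the left-hand side of (13), and let $m_l$ be the maximum. The union of the sets $T_l$ is 1-thin, so (3) gives $\sum_lm_l\le v$. Setting $w_l=m_l$ for $l\ge2$ therefore satisfies (13).

To check strength, take any solution and let $\alpha_i=d_ix_i/3-u_i$. Then $\alpha^-\le u$. For a $\Gamma$-thin set $R$, sum (9) over the groups, with $\beta=w_l$ in group $l$:
$$\sum_{i\in R}d_ix_i/3\le\alpha^+(R)+u(N)\le\frac{32}\theta\big(\Gamma v+u(N)\big)+u(N)\le\frac{33z}\theta.$$
Thus $\hat g(x)\le198z/\theta$. □

### 4.3. The Worst-Case Factor

Let $W$ be the supremum, over deviations with at most $K$ classes, of the infimum of $\rho(F)$ over $(M,t)$-formulations. Define $W_{\rm orig}$ in the same way for original-space formulations with $M$ added inequalities.

**Theorem 1.** *For all integers $1\le\Gamma\le n$, $K\ge1$, $t\ge0$, and $M\ge\max\{2,n^2\}$,*
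$$W=\Theta\big(\psi((t+1)\ln M)\big),\qquad W_{\rm orig}=\Theta\big(\psi((\ln M)/\Gamma)\big),$$
*where $\psi$ is defined in* (5) *and the implied constants are absolute. The lower bounds hold for every $M\ge2$, with integer deviations at most $2^{K-1}$.*

**Proof.** The lower bounds are Propositions 4 and 5. For the upper bounds, take the better of the formulations in Propositions 2 and 7. □

**Corollary 1.** *For unrestricted deviations and $M\ge\max\{2,n^2\}$,*
$$W=\Theta\Big(1+\sqrt{\frac n{\Gamma(t+1)\ln M}}\Big),\qquad W_{\rm orig}=\Theta\Big(1+\sqrt{\frac n{\Gamma+\ln M}}\Big).$$
*The lower bounds hold for every $M\ge2$.*

**Proof.** Take $K=n$. Then $h(\rho)=(n/\rho)\ln(1+1/(\Gamma\rho))=\Theta(n/(\Gamma\rho^2))$ for $\rho\ge1$. Hence $\phi(\Lambda)=\Theta(1+\sqrt{n/(\Gamma\Lambda)})$. Substitute this into (5). □

In particular, $e^{\Gamma}$ cuts in the original space improve the worst-case guarantee of the single cut (4) by only a constant factor. Polynomially many cuts that use the dual variables, but no new variables, improve it by at most $O(\sqrt{\log n})$.

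**Example 3.** Let $\Gamma=\lceil n/\ln n\rceil$, with $n$ large. For any deviations, $n^2$ inequalities of the form (3) give a factor of $O(1)$, by Proposition 7(b) with $t=0$. In the original space, Corollary 1 shows that any bounded worst-case factor requires $2^{\Omega(n)}$ inequalities.

**Corollary 2.** *Restrict the deviations to integers at most $n$. If $\Gamma\le\sqrt n$ and $M\ge n^2$, then, as $n\to\infty$, the best worst-case factor of an $(M,t)$-formulation is*
$$\Theta\Big(1+\frac{\log^2n}{(t+1)\log M}\Big).$$

**Proof.** Take $K=\lfloor\log_2n\rfloor+1$. Such deviations have at most $K$ classes, and the hard instance has deviations at most $n$. For $1\le\rho\le K$, we have $\ln(1+n/(\Gamma K\rho))=\Theta(\log n)$. Hence $\psi(\Lambda)=\Theta(\min\{\log n,\,1+(\log^2n)/\Lambda\})$. Finally, $\Lambda=(t+1)\ln M\ge\ln n$. □

For these deviations and budgets, polynomially many cuts and $O(1)$ new variables leave a worst-case factor of $\Theta(\log n)$. By Proposition 2, system (1) already achieves that order. Without new variables, a bounded factor requires $n^{\Omega(\log n)}$ cuts, and $n^{O(\log n)}$ cuts suffice.

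## 5. Conclusion

We determined, up to absolute constants, how closely a fixed system of $M\ge n^2$ added inequalities can approximate the robust continuous 0-1 knapsack hull in the worst case. The result covers every integer budget, every number of additional variables, and every range of deviations. In general, no polynomial list of cuts in the original space comes within a constant factor of the polymatroid description, so separation or auxiliary variables are necessary to retain its strength.

Two questions remain. For $M<n^2$, our lower bounds still hold, but we have not matched them for all parameters. Our constants are also too large to describe factors close to one.

## References

Atamtürk A (2006) Strong formulations of robust mixed 0–1 programming. *Math. Programming* 108(2):235–250.

Barvinok A (2014) Thrifty approximations of convex bodies by polytopes. *Internat. Math. Res. Notices* 2014(16):4341–4356.

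Bertsimas D, Sim M (2004) The price of robustness. *Oper. Res.* 52(1):35–53.

Blumer A, Ehrenfeucht A, Haussler D, Warmuth MK (1989) Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36(4):929–965.

Büsing C, Gersing T, Koster AMCA (2023) A branch and bound algorithm for robust binary optimization with budget uncertainty. *Math. Programming Comput.* 15:269–326.

Conforti M, Di Summa M, Faenza Y (2020) Balas formulation for the union of polytopes is optimal. *Math. Programming* 180:311–326.

Dey SS, Iroume A, Molinaro M (2015) Some lower bounds on sparse outer approximations of polytopes. *Oper. Res. Lett.* 43(3):323–328.

Edmonds J (1970) Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications* (Gordon and Breach, New York), 69–87.

Goemans MX (1995) Worst-case comparison of valid inequalities for the TSP. *Math. Programming* 69:335–349.

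Goemans MX, Harvey NJA, Iwata S, Mirrokni V (2009) Approximating submodular functions everywhere. *Proc. 20th ACM-SIAM Sympos. Discrete Algorithms*, 535–544.

Haussler D, Welzl E (1987) ε-nets and simplex range queries. *Discrete Comput. Geom.* 2:127–151.

Joung S, Oh S, Lee K (2023) Comparative analysis of linear programming relaxations for the robust knapsack problem. *Ann. Oper. Res.* 323:65–78.

Joung S, Park S (2021) Robust mixed 0-1 programming and submodularity. *INFORMS J. Optim.* 3(2):183–199.

Lovász L (1983) Submodular functions and convexity. *Mathematical Programming: The State of the Art* (Springer, Berlin), 235–257.

Naszódi M (2019) Approximating a convex body by a polytope using the epsilon-net theorem. *Discrete Comput. Geom.* 61:686–693.
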